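# Identifiability of binary regression models for two-phase sampling without complete cases

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Consistency; exponential polynomial; identifiability; link function; missing covariates; partial questionnaire; probit regression; two-phase sampling.

*MSC 2020:* Primary 62D10, 62J12; secondary 62G20.

*Abstract:* The usual theory of two-phase sampling assumes that some subjects have all their covariates measured. This paper determines when that assumption can be dropped in binary regression with $d$ covariates, a known analytic link $F$, and an unspecified covariate distribution. The true slopes are assumed nonzero, and the true covariate density is supported on a rectangle, where it is bounded away from zero and infinity. If $F$ is not a ratio of exponential polynomials, then no design without complete cases identifies any coefficient. This covers the probit, complementary log-log and Student links. For every other link, and for all $d$ with at most one exception, we find the largest number of covariates that can be left unmeasured on every subject while the coefficients remain identifiable for generic covariate densities. As a fraction of $d$, this number tends to $1/q$ for an integer $q\ge2$, and every such limit occurs. At the threshold, a moment estimator is consistent and asymptotically normal for generic densities.

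## 1. INTRODUCTION

In a two-phase study the outcome is recorded first, and expensive covariates are measured afterwards. Sometimes no subject can supply all of them, because a specimen is too small or a questionnaire too long. The following example shows that the consequences depend on the regression model in an unexpected way.

*Example 1 (Logit and probit).* Let $Y$ be binary, with
$$\mathrm P(Y=1\mid X)=F(\theta_0+\theta_1X_1+\theta_2X_2+\theta_3X_3),$$
where the distribution $G$ of $X$ is unknown. Each subject is assigned at random to have either $(X_1,X_3)$ or $(X_2,X_3)$ measured, so $G$ cannot be recovered. If $F$ is logistic, then for bounded $X$ and $h$,
$$\mathrm E\{Ye^{-\theta_1X_1}h(X_3)\}=\mathrm E\{(1-Y)e^{\theta_0+\theta_2X_2+\theta_3X_3}h(X_3)\}. \tag{1}$$
Both sides can be estimated. Under the conditions of Section 3, this design identifies $\theta$ for generic $G$.

Now let $F$ be the normal distribution function. Under the same conditions, every parameter value near $\theta$ reproduces the law of the data exactly, for a suitable choice of $G$. This remains true with any number $d$ of covariates, even if every set of $d-1$ covariates is measured on a positive fraction of the cases and of the controls.

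Van der Vaart & Wellner (2001, Theorem 1) showed that two-phase sampling preserves identifiability when complete observations have positive probability in every stratum. They went on to prove consistency of the semiparametric maximum likelihood estimators. The efficiency theories of Robins, Rotnitzky & Zhao (1994) and Breslow, McNeney & Wellner (2003) also rest on complete observations. Designs that measure different covariates on different subjects were proposed by Wacholder, Carroll, Pee & Gail (1994) and Raghunathan & Grizzle (1995). A similar structure arises when studies are pooled, and Kundu, Tang & Chatterjee (2019) handle it with a reference sample in which all covariates are recorded.

Our aim is to decide, for every analytic link, whether complete observations are needed and how many covariates can be omitted when they are not. We attach a number $\rho$ to each link and design. For nonzero slopes and generic covariate densities on a rectangle, the identified set has dimension $\max(d+1-\rho,0)$ near the true value, and it is a single point if $\rho\ge d+2$. The central step is to prove that $\rho>0$ only if there is an identity of an exponential form generalizing (1). This reduces the classification of links to a count of roots of a polynomial.

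The closest work on missing covariates is that of Ray Choudhury, Verchand, Samworth & Pananjady (2026). They treat the logistic link with unknown $G$ and independently missing coordinates, so that complete cases are rare but present. They construct a monotone estimating equation, and also particular pairs of logistic models that cannot be distinguished from too few coordinates. Bullins, Hazan & Koren (2016) give limits on learning from few coordinates under the absolute and hinge losses. The factorization behind (1) is well known; see Tan (2019) and Goel, Kane & Klivans (2019).

There is also a parallel with binary panel data. Chamberlain (2010) showed that, with two periods and bounded covariates, only the logistic link permits identification in the presence of fixed effects. Davezies, D'Haultfœuille & Mugnier (2020) found further links, built from sums of exponentials, for longer panels. From Chamberlain (2010) and Bonhomme (2012) we take the principle that identification is governed by estimating functions that are unbiased for every value of the nuisance distribution. The functional equation here is different. To our knowledge, neither the classification below nor its consequence for the probit model has appeared before.

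Section 2 introduces the model and the number $\rho$. The theorems are stated in Section 3 and applied to particular links in Section 4. Section 5 lists what remains open, and the Appendix contains the proofs.

## 2. THE MODEL AND UNBIASED ESTIMATING FUNCTIONS

Let $Y\in\{0,1\}$ and $X\in\mathbb R^d$. Write $\tilde x=(1,x_1,\dots,x_d)'$ and $F_t(x)=F(t'\tilde x)$ for $t=(t_0,\dots,t_d)'$. The model is
$$\mathrm P(Y=1\mid X=x)=F_\theta(x),\qquad X\sim G,$$
with $F$ known and $(\theta,G)$ unknown.

At the second phase a subset $R$ of $[d]=\{1,\dots,d\}$, possibly empty, is drawn with known probabilities that depend only on $Y$. We observe $n$ independent copies of $(Y,R,X_R)$, whose law is denoted by $P_{\theta,G}$. Put
$$\pi_y(A)=\mathrm P(A\subset R\mid Y=y),\qquad \mathcal A_y=\{A\subset[d]:\pi_y(A)>0\}.$$
Each family $\mathcal A_y$ is closed under taking subsets. We call $(\mathcal A_0,\mathcal A_1)$ the *design*. Knowing $P_{\theta,G}$ is equivalent to knowing the measures $\mathrm P(Y=y,X_A\in\cdot\,)$ for $A\in\mathcal A_y$ and $y=0,1$. The *identified set* is
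$$I(\theta,G)=\{t\in\mathbb R^{d+1}:P_{t,G'}=P_{\theta,G}\text{ for some distribution }G'\text{ on }\mathbb R^d\}.$$

Let $\mathcal A$ be a family closed under taking subsets. On any product of $d$ sets, let $V(\mathcal A)$ be the space of sums of functions of $z_A$, $A\in\mathcal A$. If $\mathcal A$ is empty, then $V(\mathcal A)=\{0\}$. Fix a base point $z^0$ and set
$$h_T(z_T)=\sum_{S\subset T}(-1)^{|T\setminus S|}h(z_S,z^0_{S^c}).$$
Then $h=\sum_Th_T$, and $h_T=0$ if $h$ is free of some coordinate in $T$. Hence
$$h\in V(\mathcal A)\quad\text{if and only if}\quad h_T=0\text{ for all }T\notin\mathcal A. \tag{2}$$

It follows that $V(\mathcal A)$ is closed under pointwise limits, and that membership can be checked on finite product subsets. A smooth $h$ on $\mathbb R^d$ belongs to $V(\mathcal A)$ if and only if $(\prod_{j\in T}\partial_j)h=0$ for all $T\notin\mathcal A$, because $h_T$ is an iterated integral of this derivative.

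PROPOSITION 1. *Let $F$ be continuous and let $G$ have bounded support. Fix $t$, and let $v$ be a continuous function on $\mathbb R^d$ such that $a_y=v\,(y-F_t)\in V(\mathcal A_y)$ for $y=0,1$. With base point $0$, define*
$$\psi_t(Y,R,X_R)=\sum_{A\subset R}\frac{(a_Y)_A(X_A)}{\pi_Y(A)}. \tag{3}$$
*Then $P_{\theta,G}\psi_t=\int v\,(F_\theta-F_t)\,dG$, and this quantity is zero if $t\in I(\theta,G)$.*

*Proof.* By (2), $\mathrm E(\psi_t\mid Y,X)=a_Y(X)$, which gives the formula. If $P_{t,G'}=P_{\theta,G}$, then $\psi_t$ is almost surely bounded under $P_{t,G'}$ as well, and the same conditioning gives $P_{t,G'}\psi_t=0$. □

The parameter can be removed by a change of variables. Put
$$s(u)=u_1+\dots+u_d,\qquad u_t(x)=(t_0+t_1x_1,\,t_2x_2,\dots,t_dx_d),$$
so that $s\{u_t(x)\}=t'\tilde x$. Call a real analytic function $b$ on $\mathbb R^d$ an *admissible weight* if
$$b(u)\,[\,y-F\{s(u)\}\,]\in V(\mathcal A_y),\qquad y=0,1. \tag{4}$$
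Let $\mathcal N$ be the space of admissible weights, and let
$$\rho=\dim\mathcal N\in\{0,1,\dots,\infty\}.$$
This number depends only on the link and the design. It is also the complex dimension of the space of complex-valued analytic solutions of (4). Proposition 1 applies to $v=b\circ u_t$ for every $b\in\mathcal N$ and every $t$.

A *representation of $F$ of type $(q,M)$* is a function $Q\not\equiv0$ such that both $Q$ and $FQ$ lie in the complex span of
$$s^ie^{\mu_ls},\qquad 0\le i<m_l,\quad l=1,\dots,q.$$
Here the $\mu_l$ are distinct complex numbers, $m_l\ge1$, and $M=\sum_l m_l$. Thus $F$ has a representation exactly when it is a ratio of exponential polynomials.

Given a representation and $\lambda\in\mathbb C^d$, we have, with $s=s(u)$,
$$e^{-\lambda'u}Q(s)\{y-F(s)\}=\sum_{l=1}^qp_{y,l}(s)\exp\Big\{\sum_{j=1}^d(\mu_l-\lambda_j)u_j\Big\}, \tag{5}$$
where $p_{y,l}$ is a polynomial of degree less than $m_l$. Suppose that, for each $l$, at least $m_l+r-1$ coordinates of $\lambda$ equal $\mu_l$. The $l$th exponential is free of these coordinates, and a monomial of $p_{y,l}\{s(u)\}$ involves at most $m_l-1$ of them. So (5) is a sum of terms each of which omits at least $r$ coordinates.

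Such a $\lambda$ exists when $M+q(r-1)\le d$. We therefore define
$$r_F(d)=\max\{r\ge1:\ M+q(r-1)\le d\text{ for some representation of }F\}, \tag{6}$$
with $r_F(d)=0$ if the set is empty. Let $q_F$ and $M_F$ be the least values of $q$ and of $M$ over all representations. Both are infinite if there is no representation.

So far we know that admissible weights restrict the identified set, and that representations produce admissible weights. Section 3 gives converses to both statements.

## 3. MAIN RESULTS: IDENTIFIABILITY, CLASSIFICATION AND CONSISTENCY

Fix a compact rectangle $\mathcal X\subset\mathbb R^d$ with nonempty interior. Let $\mathcal G$ be the set of distributions on $\mathcal X$ whose Lebesgue densities are bounded away from zero and infinity. With the $L_\infty$ distance between densities, $\mathcal G$ is an open subset of a complete metric space.

A statement holds for *generic* $G$ if it holds on a countable intersection of dense open subsets of $\mathcal G$. This set may depend on $\theta$, and it is dense by Baire's theorem. Only the true $G$ is restricted to $\mathcal G$; the competitors $G'$ in the definition of $I(\theta,G)$ are arbitrary.

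We use two conditions.

A1. $F:\mathbb R\to(0,1)$ is real analytic and $F'>0$.

A2. The slopes $\theta_1,\dots,\theta_d$ are all nonzero.

THEOREM 1 (Identifiability). *Under A1 and A2, the following hold for every design.*

(i) *If $\rho<\infty$, then for every $G\in\mathcal G$ there is a neighbourhood $U$ of $\theta$ such that*
$$I(\theta,G)\cap U=\Big\{t\in U:\int (b\circ u_t)(F_\theta-F_t)\,dG=0\text{ for all }b\in\mathcal N\Big\}.$$
*In particular, $U\subset I(\theta,G)$ if $\rho=0$.*

(ii) *For generic $G$, the set $I(\theta,G)$ is, near $\theta$, an analytic manifold of dimension $\max(d+1-\rho,0)$.*

(iii) *If $\rho\ge d+2$, then $I(\theta,G)=\{\theta\}$ for generic $G$.*

Whether $\rho$ vanishes is decided by a system of ordinary differential equations. Write $w_y=y-F$ and $\partial=d/ds$, and consider the following condition.

(E) There are $\lambda\in\mathbb C^d$ and an analytic $Q:\mathbb R\to\mathbb C$, not identically zero, such that
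$$\prod_{j\in T}(\partial-\lambda_j)\,(w_yQ)=0\qquad\text{for all }T\notin\mathcal A_y,\quad y=0,1.$$

By the derivative criterion following (2), these equations say that $e^{-\lambda'u}Q\{s(u)\}$ solves (4).

THEOREM 2 (Classification of links). *Suppose that A1 holds.*

(i) *For every design, $\rho>0$ if and only if* (E) *holds.*

(ii) *If every set in $\mathcal A_0\cup\mathcal A_1$ omits more than $r_F(d)$ covariates, then $\rho=0$.*

(iii) *If $d\ne M_F$ and every set of $d-r_F(d)$ covariates belongs to $\mathcal A_0\cap\mathcal A_1$, then $\rho\ge d+2$.*

(iv) *We have $q_F\ge2$, $r_F(d)\le d/q_F$, and $r_F(d)/d\to1/q_F$ as $d\to\infty$.*

Combining the two theorems gives the answer to our question.

COROLLARY 1. *Suppose that A1 and A2 hold and that $d\ne M_F$. Among designs that leave at least $r$ covariates unmeasured on every subject, there is one that identifies $\theta$ for generic $G$ if and only if $r\le r_F(d)$. When $r>r_F(d)$, the identified set contains a neighbourhood of $\theta$ for every such design and every $G\in\mathcal G$. If $F$ is not a ratio of exponential polynomials, this last conclusion holds for every $d$ and every design without complete cases.*

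*Remark 1.* The negative conclusion extends to sequential rules, in which the next covariate to be measured depends on $Y$ and on the values already seen. For such a rule, the conditional probability of stopping with the set $A$ is a function of $(Y,X_A)$. If at most $d-r$ covariates are measured, the law of the data is therefore determined by the laws of $(Y,X_A)$ with $|A|=d-r$. The corollary applies to the design that reveals all these laws.

We turn to estimation. Let $\Theta\subset\mathbb R^{d+1}$ be compact, with $\theta$ in its interior. Given a vector $v(x,t)$ of weights, form $\psi_t$ from (3) coordinate by coordinate. Let $\hat\theta_n$ minimize the Euclidean norm of the sample mean $\mathbb P_n\psi_t$ over $\Theta$. We consider two situations.

C1. The coordinates of $v$ are $b_i\circ u_t$ for $d+2$ linearly independent admissible weights, and no point of $\Theta$ has a zero slope.

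C2. $F$ has a representation with real exponents and $Q>0$. For some $r\ge0$ with $M+qr\le d$, every set of $d-r$ covariates belongs to $\mathcal A_0\cap\mathcal A_1$. The weights are
$$v(x,t)=\tilde x\,e^{-\lambda'u_t(x)}Q(t'\tilde x),$$
where $\lambda\in\mathbb R^d$ has at least $m_l+r$ coordinates equal to $\mu_l$ for each $l$.

THEOREM 3 (Consistency and asymptotic normality). *Suppose that A1 holds. Under C1, for generic $G$, we have $\hat\theta_n\to\theta$ almost surely and*
$$\sqrt n(\hat\theta_n-\theta)=(\Gamma'\Gamma)^{-1}\Gamma'\sqrt n\,\mathbb P_n\psi_\theta+o_P(1),\qquad \Gamma=\int v(x,\theta)F'(\theta'\tilde x)\,\tilde x'\,dG(x).$$
*In particular, $\hat\theta_n$ is asymptotically normal. Under C2 the same conclusions hold, and $I(\theta,G)=\{\theta\}$, for every $G$ whose support is bounded and not contained in a hyperplane. Zero slopes are allowed under C2.*

Thus, for a positive representation with real exponents, one additional covariate per subject removes all exceptional distributions.

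*Remark 2.* The restricted likelihood estimator of van der Vaart & Wellner (2001) is supported on the complete covariate vectors, so it is undefined without complete cases. Their unrestricted estimator of $\theta$ is consistent under C2 if $X$ takes values in a known finite set. Indeed, the fitted multinomial law is at least as close to $\mathbb P_n$ in Kullback–Leibler divergence as the true law is, so it converges to $P_{\theta,G}$. By compactness and continuity, all limit points of the estimator lie in $I(\theta,G)$.

## 4. EXAMPLES

*Example 2 (Probit, complementary log-log and Student links).* A ratio of exponential polynomials extends to a meromorphic function on $\mathbb C$ of order at most one. The normal distribution function is entire of order two, and $1-\exp(-e^s)$ is entire of infinite order. Neither has a representation.

For the Student distribution with $\nu$ degrees of freedom, $F''/F'$ has residue $-(\nu+1)/2$ at $i\sqrt\nu$. If $F$ were meromorphic, this residue would be an integer and $F'$ would be rational. Since $F'$ integrates to one, its own residue at $i\sqrt\nu$ would then be nonzero. This is impossible for the derivative of a meromorphic function. Hence all these links, including the Cauchy link, require complete cases in the sense of Corollary 1.

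*Example 3 (Skewed logistic links).* Let $F(s)=(1+e^{-s})^{-m}$ with $m>0$. If $m$ is not an integer, then $F$ is not meromorphic and $r_F(d)=0$. If $m$ is an integer, then $Q=(1+e^s)^m$ is a positive representation with $q=M=m+1$.

No representation has fewer exponents. Since $FQ$ is entire, any $Q$ vanishes to order at least $m$ at every odd multiple of $i\pi$. If $Q$ were a sum of at most $m$ nonzero terms $p_l(s)e^{\mu_ls}$, their Wronskian would vanish at all these points. But that Wronskian is a nonzero polynomial times an exponential. Therefore
$$q_F=m+1,\qquad r_F(d)=\lfloor d/(m+1)\rfloor,$$
and every limit $1/2,1/3,1/4,\dots$ occurs in Theorem 2(iv).

The logistic link, $m=1$, attains the universal upper bound $\lfloor d/2\rfloor$. Up to location and scale, it is the only distribution function satisfying A1 that does so for all $d$. To see this, note that $r_F(2)=1$ forces $q=M=2$, so $F/(1-F)$ is a fractional linear function of some $e^{\mu s}$. Its limits $0$ and $\infty$ then force it to be a multiple of a real exponential.

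*Example 4 (The logistic link with an arbitrary design).* With $h=b\,(1-F)$, condition (4) reads
$$h\in V(\mathcal A_1)\cap e^{-s}V(\mathcal A_0).$$
Suppose that some $A\in\mathcal A_1$ and $B\in\mathcal A_0$ cover $[d]$ and share an index $j$. Then $h$ may be $\exp(-\sum_{i\notin B}u_i)$ times any analytic function of $u_j$, so $\rho=\infty$. This is the situation of Example 1.

If there is no such pair, then
$$\rho=\#\{A\in\mathcal A_1:A^c\in\mathcal A_0\}.$$
For the proof, restrict to a finite product set with at least two points in each factor. For each coordinate choose a basis of functions containing $1$ and $e^{-u_j}$. Both spaces above are spanned by products of basis functions, and so is their intersection.

A product lies in the intersection exactly when its factors other than $1$ are indexed by a set in $\mathcal A_1$, and its factors other than $e^{-u_j}$ by a set in $\mathcal A_0$. These two sets cover $[d]$, so they are complementary. The intersection is therefore spanned by the functions $\exp(-\sum_{j\in A}u_j)$ with $A\in\mathcal A_1$ and $A^c\in\mathcal A_0$.

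For instance, if $d=2$ and each covariate is measured alone in both outcome groups, then $\rho=2$ and the identified set is generically a curve near $\theta$. So the exception $d=M_F$ in Corollary 1 is needed.

The word "generic" is also needed. Let $d$ be even, and let the measured sets in both groups be those of size $d/2$. Take $\mathcal X$ to be a cube, $G$ exchangeable, and the true slopes equal. On the plane $t_1=\dots=t_d$, the equations of Theorem 1(i) reduce to one equation, whose derivative in $t_0$ at $\theta$ is nonzero. The identified set thus contains a curve.

## 5. DISCUSSION AND FURTHER PROBLEMS

For the links of Example 2, under the conditions of Section 3, a procedure that is consistent without complete cases must draw on additional assumptions about $G$, such as an imputation model. Theorem 1 does not give the size of the unidentified neighbourhood, which may be small when the linear predictor has a short range. Sharp bounds on its diameter would be useful.

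The negative results use bounded support. Unbounded covariates can restore identification in panel models (Chamberlain 2010), and we do not know when they do so here. We also have not determined the exact threshold for identification at every $G$, although Theorem 3 locates it within one covariate for the links of Example 3.

The estimators of Theorem 3 are not claimed to be efficient. Efficient estimation and the choice of the sampling probabilities remain to be worked out. So do the extensions to strata that depend on unmeasured covariates and to models with several linear predictors.

## APPENDIX: PROOFS FOR SECTION 3

Condition A1 is assumed throughout. We first study (4) on product sets, with no regularity imposed on its solutions, by induction on $d$. We then average over random finite product sets to obtain an inequality in $L_1$. By duality, this inequality yields the competing covariate distributions.

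In Lemmas A.1–A.3, a design is any pair of families closed under taking subsets, and empty families are allowed. The $j$th *reduced design*, on the coordinates other than $j$, is
$$\mathcal A_y^j=\{T\subset[d]\setminus\{j\}:T\cup\{j\}\in\mathcal A_y\},\qquad y=0,1.$$

A *grid* is a product $D=D_1\times\dots\times D_d$ of nonempty sets, together with maps $u_j:D_j\to\mathbb R$ that need not be injective. Write $u(z)=(u_j(z_j))_j$. Product subsets of $\mathbb R^d$ are grids under the identity maps. A grid *contains* a set $L\subset\mathbb R$ if $u_j(D_j)\supset L$ for every $j$, in which case it has a subgrid that is a copy of $L^d$.

For $c\in\mathbb R$, let $N_c(D)$ be the space of all functions $b:D\to\mathbb C$ such that
$$b\cdot w_y(c+s\circ u)\in V(\mathcal A_y),\qquad y=0,1.$$
Call a design *rigid* if there is a finite $L$ such that $N_c(D)=\{0\}$ for every $c$ and every grid $D$ containing $L$.

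LEMMA A.1. *Let $d\ge1$, and suppose that all reduced designs are rigid. There is a nonempty finite set $L_0$ such that, for every $c$ and $D$, an element of $N_c(D)$ vanishing on a copy of $L_0^d$ vanishes on $D$.*

*Proof.* Choose $L_0$ to witness the rigidity of all $d$ reduced designs. Let $b\in N_c(D)$ vanish on a copy $E_1\times\dots\times E_d$ of $L_0^d$. We enlarge the factors one at a time.

Suppose that $b$ vanishes on $D_1\times\dots\times D_{j-1}\times E_j\times\dots\times E_d$, and let $D'$ be this product with its $j$th factor deleted. Fix $z\in D_j$ and $e\in E_j$, and put $a_y=b\cdot w_y(c+s\circ u)$. On $D'$ we have
$$a_y(\cdot,z)=a_y(\cdot,z)-a_y(\cdot,e).$$
The summands of $a_y$ that are free of coordinate $j$ cancel in this difference, so $a_y(\cdot,z)\in V(\mathcal A_y^j)$. Thus $b(\cdot,z)$ belongs to the space $N_{c+u_j(z)}(D')$ of the $j$th reduced design. That space is zero because $D'$ contains $L_0$. Hence $E_j$ may be replaced by $D_j$. □

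LEMMA A.2. *Under the hypothesis of Lemma A.1, the space $N_0(\mathbb R^d)$ is finite-dimensional and consists of analytic functions, so its dimension is $\rho$. Moreover, there is a finite $L$ such that, for every $c$ and every grid $D$ containing $L$,*
$$N_c(D)=\{b\circ u:b\in N_c(\mathbb R^d)\}. \tag{7}$$

*Proof.* By Lemma A.1, restriction of $N_0(\mathbb R^d)$ to $L_0^d$ is injective, so the dimension is finite.

Fix $b\in N_0(\mathbb R^d)$. Given $x\in\mathbb R^d$, adjoin to the $j$th factor of $L_0^d$ a new element with value $x_j$, for each $j$. The values of $b$ on this grid satisfy the linear equations given by (2), together with the equations prescribing its values on $L_0^d$. Write the system as $H(x)\beta=\eta$, where $\eta$ does not depend on $x$. The real matrix $H(x)$ is analytic in $x$, and it is injective by Lemma A.1. Hence $\beta=(H'H)^{-1}H'\eta$ is analytic in $x$. One of its entries is $b(x)$.

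Among the finite sets $L_1\supset L_0$, choose one that minimizes $\dim N_0(L_1^d)$. For finite $L_2\supset L_1$, restriction from $N_0(L_2^d)$ to $N_0(L_1^d)$ is injective by Lemma A.1, and hence bijective by minimality. Every element of $N_0(L_1^d)$ thus has unique, and therefore compatible, extensions to all such $L_2^d$. By (2) they define an element of $N_0(\mathbb R^d)$. It follows that $\dim N_0(L_1^d)=\rho$.

The space $N_c(L_1^d)$ is the kernel of a matrix analytic in $c$. Its dimension is therefore at most $\rho$ for $c$ outside a countable set $Z$. The space $N_c(\mathbb R^d)$ is obtained from $N_0(\mathbb R^d)$ by translation, so it has dimension $\rho$, and it restricts injectively to $L_1^d$. This proves (7) for $D=L_1^d$ and $c\notin Z$. It extends to every $D$ containing $L_1$: subtract the global solution that agrees on a copy of $L_1^d$, and apply Lemma A.1.

Finally, choose $\delta$ with $d\delta\notin Z-Z$, and put $L=L_1\cup(L_1+\delta)$. If $c\in Z$, then $c+d\delta\notin Z$. Replacing each $u_j$ by $u_j-\delta$ and $c$ by $c+d\delta$ leaves $N_c(D)$ unchanged and reduces (7) to the case already proved. □

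The eigenvector step in the next proof is the classical argument for finite-dimensional translation-invariant spaces; compare Anselone & Korevaar (1964).

LEMMA A.3. (i) *If a reduced design satisfies* (E)*, then so does the design itself, and $\rho=\infty$.* (ii) *A design that does not satisfy* (E) *is rigid.* (iii) *If $\rho<\infty$, the conclusions of Lemma A.2 hold.*

*Proof.* If $T\notin\mathcal A_y$, then $T\setminus\{j\}\notin\mathcal A_y^j$. A solution of (E) for the $j$th reduced design therefore solves (E) for the design itself, whatever the value of $\lambda_j$. Distinct values of $\lambda_j$ give linearly independent functions $e^{-\lambda'u}Q(s)$. This proves (i).

We prove (ii) by induction on $d$. For $d=0$ a grid is a single point, and (E) can fail only if some $\mathcal A_y$ is empty. In that case $N_c(D)=\{0\}$, since $w_y$ has no zeros.

Let $d\ge1$ and suppose that (E) fails. By (i) and the induction hypothesis, all reduced designs are rigid, so Lemma A.2 applies. By (7), it is enough to show that $N_0(\mathbb R^d)=\{0\}$.

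The operators $\partial_j-\partial_1$ commute with multiplication by $w_y(s)$, and they preserve the smooth members of $V(\mathcal A_y)$. Hence they are commuting operators on the finite-dimensional complex space $N_0(\mathbb R^d)$. If this space were nonzero, they would have a common eigenvector $b$, say
$$(\partial_j-\partial_1)b=-\lambda_jb,\qquad\lambda_1=0.$$
Then $e^{\lambda'u}b(u)$ would be annihilated by every $\partial_j-\partial_1$, and so would equal $Q\{s(u)\}$ for an analytic $Q\not\equiv0$. This gives (E), a contradiction.

If $\rho<\infty$, then (i) and (ii) show that all reduced designs are rigid, which gives (iii). □

*Proof of Theorem 2.* Condition (E) implies $\rho>0$, and a rigid design has $\rho=0$. Thus (i) follows from Lemma A.3(ii).

For (ii), suppose that every measured set omits at least $r\ge1$ covariates and that $\rho>0$. By (E), both $Q$ and $FQ$ are annihilated by $\prod_{j\in T}(\partial-\lambda_j)$ for every $T$ of size $d-r+1$. They are then annihilated by the greatest common divisor of these polynomials in $\partial$. If the value $\mu$ occurs $n_\mu$ times in $\lambda$, this divisor is
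$$\prod_\mu(\partial-\mu)^{\max(n_\mu-r+1,\,0)}.$$
It is nonconstant because $Q\not\equiv0$. Let $M$ be its degree and $q$ its number of distinct roots. Then $Q$ is a representation of type $(q,M)$, and
$$M+q(r-1)=\sum_{\mu:\,n_\mu\ge r}n_\mu\le d.$$
Hence $r\le r_F(d)$, which proves (ii).

Next we prove (iv). A representation with $q=1$ would make $F$ rational. A bounded rational function has equal limits at $\pm\infty$, contrary to A1, so $q_F\ge2$. Since $M\ge q$, definition (6) gives $r_F(d)\le d/q_F$. A fixed representation with $q=q_F$, if there is one, gives $r_F(d)\ge(d-M)/q_F$.

For (iii), put $r=r_F(d)$. If $r=0$, every analytic weight is admissible. If $r=1$, then $M_F<d$, so one coordinate of $\lambda$ in (5) can be left arbitrary and $\rho=\infty$.

If $r\ge2$, choose $\lambda$ as described after (5). The values $\mu_1$ and $\mu_2$ each occur at least twice. Hence $d\ge4$, and $\lambda$ has at least $\binom d2\ge d+2$ distinct rearrangements. These give linearly independent solutions of (4). □

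For a pair $a=(a_0,a_1)$ of functions on $\mathcal X$, write
$$e_t(a)=a_0(1-F_t)+a_1F_t.$$
Let $\mathcal V$ be the space of bounded, measurable, real pairs with $a_y\in V(\mathcal A_y)$. The next lemma shows that a nearly unbiased pair is close to an exactly unbiased one.

LEMMA A.4. *Assume A2 and $\rho<\infty$. There are a constant $C$ and a neighbourhood $U$ of $\theta$ such that, for all $t\in U$ and $a\in\mathcal V$,*
$$\inf_{b\in\mathcal N}\int_{\mathcal X}|a_1-a_0-b\circ u_t|\,dx\le C\int_{\mathcal X}|e_t(a)|\,dx.$$

*Proof.* Let $L$ be as in (7), and put $k=\rho+|L|$. By A2 and analyticity, there are interior points $x^1,\dots,x^\rho$ of $\mathcal X$ such that evaluation at $u_\theta(x^1),\dots,u_\theta(x^\rho)$ is a bijection from $\mathcal N$ to $\mathbb R^\rho$.

Let $D=\{0,\dots,k\}^d$. For a list $\xi=(\xi^0,\dots,\xi^k)$ of points of $\mathbb R^d$, put $\xi(z)=(\xi^{z_1}_1,\dots,\xi^{z_d}_d)$. The map $u_t\circ\xi$ makes $D$ a grid. On the fixed finite-dimensional space of real pairs $(\alpha_0,\alpha_1)\in V(\mathcal A_0)\times V(\mathcal A_1)$ over $D$, define a linear map $T_{t,\xi}$ with coordinates
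$$\alpha_0(z)[1-F_t\{\xi(z)\}]+\alpha_1(z)F_t\{\xi(z)\},\qquad z\in D,$$
and
$$(\alpha_1-\alpha_0)(l,\dots,l),\qquad l=1,\dots,\rho.$$
If the first group of coordinates vanishes, then $\alpha_y=(\alpha_1-\alpha_0)(y-F_t\circ\xi)$, so $\alpha_1-\alpha_0\in N_0(D)$.

Fix $x\in\mathcal X$. Take $t=\theta$, $\xi^0=x$, and $\xi^l=x^l$ for $1\le l\le\rho$. By A2, the last $|L|$ points can be placed in $\mathbb R^d$ so that the grid contains $L$. For that choice, (7) and the choice of the $x^l$ show that $T_{\theta,\xi}$ is injective.

Some maximal minor of $T_{\theta,\xi}$ is thus a nonzero analytic function of the last $|L|$ points. We may therefore move these points into the interior of $\mathcal X$ and keep injectivity. By continuity,
$$\|\alpha\|_1\le C_x\|T_{t,\xi}\alpha\|_1 \tag{8}$$
for $t$ near $\theta$ and $\xi^l\in B_l$, $l=0,\dots,k$. Here the $B_l\subset\mathcal X$ are small rectangles that are neighbourhoods, relative to $\mathcal X$, of the chosen points.

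Finitely many of the rectangles $B_0$, obtained as $x$ varies, cover $\mathcal X$. For these finitely many choices we can use a common neighbourhood $U$ and common $B_1,\dots,B_\rho$. Take them so small that evaluation at $u_t(\xi^1),\dots,u_t(\xi^\rho)$ remains a bijection on $\mathcal N$.

Now fix $t\in U$ and $a\in\mathcal V$. Let the $\xi^l$ be independent and uniform on the $B_l$. Let $b\in\mathcal N$ be the random weight for which $b\circ u_t=a_1-a_0$ at $\xi^1,\dots,\xi^\rho$. The pair $\bar a_y=a_y-(b\circ u_t)(y-F_t)$ lies in $\mathcal V$ and satisfies $e_t(\bar a)=e_t(a)$. Applying (8) to $\bar a\circ\xi$ gives
$$|a_1-a_0-b\circ u_t|(\xi^0)\le C_x\sum_{z\in D}|e_t(a)|\{\xi(z)\}.$$

Each $\xi(z)$ has independent uniform coordinates, and so has a bounded density on $\mathcal X$. Also, $\xi^0$ is independent of $b$. Taking expectations yields
$$\mathrm E\int_{B_0}|a_1-a_0-b\circ u_t|\,dx\le C_x'\int_{\mathcal X}|e_t(a)|\,dx.$$
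The law of $b$ is the same for all members of the finite cover. Sum over the cover, and bound the infimum by the expectation. □

*Proof of Theorem 1(i).* Proposition 1 shows that every $t\in I(\theta,G)$ satisfies the stated equations. Conversely, let $t$ satisfy them, and define on $\mathcal V$
$$\Lambda(a)=\int\{e_\theta(a)-e_t(a)\}\,dG=\int(a_1-a_0)(F_\theta-F_t)\,dG.$$
The last integral is unchanged if any $b\circ u_t$, $b\in\mathcal N$, is subtracted from $a_1-a_0$. By Lemma A.4 and the bounds on the density of $G$,
$$|\Lambda(a)|\le C'\sup_{\mathcal X}|F_\theta-F_t|\int|e_t(a)|\,dG\le\frac12\int|e_t(a)|\,dG,$$
provided that $t$ is close enough to $\theta$.

Thus $\Lambda(a)$ depends only on $e_t(a)$, and it defines a linear functional of norm at most $1/2$ on a subspace of $L_1(G)$. By the Hahn–Banach theorem, $\Lambda(a)=\int h\,e_t(a)\,dG$ for a measurable $h$ with $|h|\le1/2$. The positive measure $dG'=(1+h)\,dG$ satisfies
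$$\int e_t(a)\,dG'=\int e_\theta(a)\,dG,\qquad a\in\mathcal V.$$
Taking $a_0=a_1=1$ shows that $G'\in\mathcal G$. Taking $a_{1-y}=0$ and $a_y$ an indicator function of $x_A$, with $A\in\mathcal A_y$, shows that $P_{t,G'}=P_{\theta,G}$. □

*Proof of Theorem 1(ii).* The case $\rho=0$ is contained in (i). Otherwise let $k=\min(\rho,d+1)$, and take linearly independent $b_1,\dots,b_k\in\mathcal N$. The derivative of $t\mapsto\int(b_i\circ u_t)(F_\theta-F_t)\,dG$ at $\theta$ is
$$-\int b_i\{u_\theta(x)\}F'(\theta'\tilde x)\,\tilde x'\,dG(x).$$
Let $\Delta(G)$ be the determinant of the first $k$ columns of the matrix with these rows.

If $G$ is uniform on $k$ points $x^1,\dots,x^k$, then $\Delta(G)$ is a nonzero multiple of the product of two determinants. One is $\det[b_i\{u_\theta(x^l)\}]$, and the other is formed from the first $k$ coordinates of the $\tilde x^l$. Both are nonzero analytic functions of the points, so both are nonzero for some choice in $\mathcal X$. By weak approximation, $\Delta(G_1)\neq0$ for some $G_1\in\mathcal G$.

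For any $G\in\mathcal G$, the function $\Delta\{(1-\varepsilon)G+\varepsilon G_1\}$ is then a nonzero polynomial in $\varepsilon$. Hence $\{\Delta\ne0\}$ is dense in $\mathcal G$, and it is clearly open.

On this set, if $\rho\le d$, the assertion follows from (i) and the implicit function theorem. If $\rho\ge d+1$, Proposition 1 and the inverse function theorem show that $\theta$ is isolated in $I(\theta,G)$. □

*Proof of Theorem 1(iii).* For $J\subset[d]$, let $\Theta_J$ be the set of $t\neq\theta$ whose zero slopes are exactly those indexed by $J$. We show that $I(\theta,G)$ misses each $\Theta_J$ for generic $G$.

First let $J\ne[d]$. A nonzero $b\in\mathcal N$ vanishes to some finite order $k\ge0$ along $\{u_J=0\}$. Its leading term is the nonzero analytic function
$$b^*(u)=\lim_{\varepsilon\to0}\varepsilon^{-k}b(u_{J^c},\varepsilon u_J).$$
In a subspace of $\mathcal N$ of dimension $d+2$, choose a basis adapted to the filtration by order of vanishing. The leading terms $b_1^*,\dots,b_{d+2}^*$ are then linearly independent.

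For $t\in\Theta_J$, let $\bar u_t(x)$ have coordinates $x_j$ for $j\in J$ and $t_jx_j$ for $j\notin J$, with $t_0$ added to the first coordinate outside $J$. This is an affine bijection of $\mathbb R^d$. When $J$ is empty, $b_i^*=b_i$ and $\bar u_t=u_t$.

The function $(b_i^*\circ\bar u_t)(y-F_t)$ is a pointwise limit of members of $V(\mathcal A_y)$, and so belongs to that space. By Proposition 1, $t\in I(\theta,G)$ implies
$$\int\phi(x,t)\,dG(x)=0,\qquad\text{where }\phi_i(\cdot,t)=(b_i^*\circ\bar u_t)(F_\theta-F_t). \tag{9}$$

Since $t\ne\theta$, the analytic functions $\phi_i(\cdot,t)$ are linearly independent on $\mathcal X$. Each $t^0\in\Theta_J$ therefore has a compact neighbourhood $K$ in $\Theta_J$ on which
$$H(t)=\int_{\mathcal X}\phi(x,t)\phi(x,t^0)'\,dx$$
is invertible. Countably many such $K$ cover $\Theta_J$. The set of $G$ for which (9) has no solution in $K$ is open, so it remains to show that it is dense.

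Replace the density $g$ of $G$ by a normalized version of $g+\gamma'\phi(\cdot,t^0)$, with $\gamma\in\mathbb R^{d+2}$ small. Equation (9) then holds at $t\in K$ only if
$$\gamma=-H(t)^{-1}\int\phi(x,t)g(x)\,dx.$$
The right side is a smooth function of at most $d+1$ variables, so its range is a null set in $\mathbb R^{d+2}$. Arbitrarily small $\gamma$ avoid it.

Now let $J=[d]$. Some covariate $X_j$ is measured in both outcome groups. Otherwise, by (4), the ratio of two admissible weights would locally be a function of each of two disjoint sets of coordinates. It would be constant, giving $\rho\le1$.

If a parameter with all slopes zero belongs to $I(\theta,G)$, then $X_j$ is independent of $Y$, and so $\mathrm{cov}_G\{X_j,F_\theta(X)\}=0$. This covariance is nonzero for the uniform distribution on $\mathcal X$, because $F_\theta$ is strictly monotone in $x_j$. It is continuous in $G$ and polynomial along line segments, and hence nonzero on a dense open subset of $\mathcal G$. □

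*Proof of Theorem 3.* Put $\Psi(t)=\int v(x,t)(F_\theta-F_t)(x)\,dG(x)$, whose derivative at $\theta$ is $-\Gamma$. Under C1, the proofs of Theorem 1(ii) and of Theorem 1(iii) with $J$ empty show that, for generic $G$, the matrix $\Gamma$ has rank $d+1$ and $\theta$ is the only zero of $\Psi$ in $\Theta$.

Under C2, each term in the expansion of (5) omits at least $r+1$ coordinates. It still omits $r$ after multiplication by a coordinate of $\tilde x$, so Proposition 1 applies to $v$. For $t\ne\theta$,
$$(\theta-t)'\Psi(t)=\int e^{-\lambda'u_t(x)}Q(t'\tilde x)\,(\theta'\tilde x-t'\tilde x)\{F(\theta'\tilde x)-F(t'\tilde x)\}\,dG(x)>0,$$
since $F$ is strictly increasing and $G$ is not concentrated on a hyperplane. Hence $\theta$ is the only zero of $\Psi$, and $I(\theta,G)=\{\theta\}$. The matrix $\Gamma$ is positive definite because $Q>0$ and $F'>0$.

In both cases $P_{\theta,G}\psi_t=\Psi(t)$. The function $\psi_t$ and its derivative $\dot\psi_t$ are jointly continuous in $t$ and the observation, and the observation ranges over a compact set. Their sample means therefore converge uniformly on $\Theta$, almost surely. Uniqueness of the zero gives $\hat\theta_n\to\theta$ almost surely.

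Eventually $\hat\theta_n$ is an interior point of $\Theta$, and then $(\mathbb P_n\dot\psi_{\hat\theta_n})'\,\mathbb P_n\psi_{\hat\theta_n}=0$. Substitute
$$\mathbb P_n\dot\psi_{\hat\theta_n}=-\Gamma+o(1),\qquad \mathbb P_n\psi_{\hat\theta_n}=\mathbb P_n\psi_\theta-\{\Gamma+o(1)\}(\hat\theta_n-\theta).$$
Since $\psi_\theta$ is bounded and has mean zero, the stated expansion and the normal limit follow from the central limit theorem. □
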